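# Symmetric Noise and Huber's Leverage Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares is asymptotically normal in every direction as soon as the largest leverage $h$ of the design tends to zero. Huber suggested in 1981 that the same might hold for robust regression when the loss and the noise are symmetric. The guarantees available for general designs require $h$ to vanish polynomially fast. We show that the correct threshold, with $p$ parameters, is $h\asymp1/\log p$. Below it, every contrast is asymptotically normal, with no other condition on the design and no moment assumption on the noise. Above it, the conjecture fails, even for Huber's loss and Gaussian noise. The logarithm disappears for a class of strictly convex losses under log-concave noise. We also prove that Huber's estimator has Gaussian prediction risk within a constant factor of least squares on every design, whereas least absolute deviations can lose a factor $\log p$.

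## 1 Introduction

Losses with bounded slope are the standard protection against corrupted labels in regression. Their confidence intervals rest on a normal approximation that was derived for a fixed number of parameters. To use these intervals in large models, one needs to know for which designs the approximation remains valid.

For least squares, the estimator is linear in the noise, and it suffices that no observation has large leverage. Robust estimators are nonlinear. The classical analyses expand their estimating equations, and the remainders carry powers of the dimension. More recent analyses reach higher dimensions by assuming a random design or a strongly convex loss, and the latter excludes bounded slopes. We look for

> *a normal approximation for robust regression that depends on the design only through its leverage and dimension.*

**Background.** Consider a deterministic matrix $X\in\mathbb R^{n\times p}$ of rank $p$, with rows $x_i^\top$, and let
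$$Y=X\theta_\star+\xi,\qquad \hat\theta\in\arg\min_\theta\sum_{i=1}^n\rho(Y_i-x_i^\top\theta).$$
The loss $\rho$ is convex, and its score $\psi=\rho'$ is applied to vectors coordinatewise. Let $V$ be the column space of $X$ and $H$ the orthogonal projection onto $V$. The leverages $h_i=H_{ii}$ sum to $p$, and we set $h=\max_ih_i$.

Write $\Delta=X(\hat\theta-\theta_\star)$ for the error on the noise-free outputs. Any standardized contrast has the form
$$\frac{\ell^\top(\hat\theta-\theta_\star)}{\sqrt{\ell^\top(X^\top X)^{-1}\ell}}=\langle q,\Delta\rangle,\qquad q\in V,\quad\|q\|=1 .$$
Huber (1973) proved that all contrasts are asymptotically normal if $hp^2\to0$, for iid noise and a smooth bounded score. In his book (Huber, 1981, Section 7.4) he conjectured that weaker conditions suffice. In particular, he suggested that **$h\to0$ alone may be enough when both $\rho$ and the noise are symmetric.** This symmetric conjecture is our subject.

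| Result for general designs | Condition | Range when $h\asymp p/n$ |
|---|---|---|
| Huber (1973) | $hp^2\to0$ | $p\ll n^{1/3}$ |
| Yohai and Maronna (1979) | $hp^{3/2}\to0$ | $p\ll n^{2/5}$ |
| Mammen (1989) | $hn^{1/3}(\log n)^{2/3}\to0$ | $p\ll(n/\log n)^{2/3}$ |
| This paper | $h\to0$ and $h\log p\le c$ | $p\le c\,n/\log n$ |

The table compares conditions in the symmetric case. The earlier papers also treat asymmetric noise.

**Contributions.**

1. We prove finite-sample sub-Gaussian bounds and a linear expansion for every contrast. They give normality when $h\to0$ and $h\log p\le c$.
2. We disprove the conjecture in its original form, with Gaussian noise and balanced designs for which $h\log p$ is a large constant.
3. We prove that $h\to0$ does suffice for smooth losses whose curvature decays at most polynomially, when the noise satisfies a Poincaré inequality.
4. We bound the prediction risk of Huber's estimator with no condition on the design, and show that the corresponding bound is false for least absolute deviations.

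The proofs are in Appendices B and C.

## 2 Normality below the Logarithmic Threshold

The first assumption is in force throughout. It allows heteroskedastic noise.

**Assumption 2.1.** The loss $\rho$ is convex and even. The variables $\xi_i$ are independent and symmetric about zero.

Multiplying $\rho$ by a constant does not change the estimator, so we normalize Lipschitz scores to be $1$-Lipschitz.

**Assumption 2.2.** For some $L\ge1$, one of the following holds.

* **(a)** $|\psi|\le L$, $0\le\psi'\le1$, $\psi'$ is $L$-Lipschitz, and $\mathbb E\psi'(\xi_i)\ge1/L$ for all $i$.
* **(b)** $\psi(x)=\max(-1,\min(x,1))$ is Huber's score, and on $[-2,2]$ each $\xi_i$ has a density with values in $[1/L,L]$.

Case (a) covers the smooth scores of the conjecture and allows discrete noise. Neither case restricts the tails, so Cauchy noise is included.

Let $A=\operatorname{diag}(\mathbb E\psi'(\xi_i))$. For $q\in V$, define $\bar q\in V$ by $HA\bar q=q$. For iid noise, $\bar q=q/\mathbb E\psi'(\xi_1)$.

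**Proposition 2.3.** *Under Assumption 2.2 there are $c_0,C>0$, depending only on $L$, such that the following holds for every design. Put $\varepsilon_0=Cpe^{-c_0/h}$. The minimizer is unique with probability at least $1-\varepsilon_0$, and for all unit vectors $q\in V$ and all $t>0$,*
$$\mathbb P\big(|\langle q,\Del\rangle|>t\big)\le2e^{-c_0t^2}+\varepsilon_0,\tag{1}$$
$$\mathbb P\big(|\langle q,\Delta\rangle-\langle\bar q,\psi(\xi)\rangle|>t\big)\le \frac{Ch^{\nu}}{t^2}+\varepsilon_0 .\tag{2}$$
*Here $\nu=1$ in case (a) and $\nu=1/3$ in case (b).*

The dimension enters only through $\varepsilon_0$, which vanishes if $h\to0$ and $h\log p\le c_0/2$. Since $\langle\bar q,\psi(\xi)\rangle$ is a sum of small independent terms, normality follows (Section 5.1).

Symmetry makes each fitted error an odd function of the noise. It is therefore centered at zero, and only its fluctuations need to be controlled. We control them by flipping one noise sign at a time. The nonlinear effects of the $n$ flips form a matrix whose row sums are bounded by the very sensitivities we wish to estimate. This gives a self-bounding inequality that is free of $p$.

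## 3 The Role of the Logarithm

### 3.1 Scores that saturate

**Proposition 3.1.** *Let $\psi$ be continuous, positive on $(0,\infty)$ and constant on $[\tau,\infty)$, and let the noise be standard Gaussian. There is $C_\tau$ with the following property. For all sequences of even $k\to\infty$ and $p\ge e^{C_\tau k}$, there are designs with $n=kp+1$ and $h\le1/k$, and numbers $w_k>0$, such that for any choice of minimizers*
$$\frac1{pw_k}\sum_{j=1}^p(\hat\theta_j-\theta_{\star j})\ \xrightarrow{\ d\ }\ \mathrm{Unif}\{-1,+1\}.$$

By convergence of types, no centering and scaling gives this contrast a nondegenerate normal limit. The proposition applies to Huber's score and to infinitely differentiable versions of it. The conjecture is thus false, and the threshold of Proposition 2.3 is sharp up to its constant.

In the construction, rare groups of observations have all their residuals in the linear part of the loss. The sign of one further observation then moves all these groups in the same direction.

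### 3.2 Strictly convex losses

That mechanism is ruled out if the loss retains some curvature everywhere and large residuals are rare.

**Assumption 3.2.** Each $\xi_i$ has a density and satisfies the Poincaré inequality $\operatorname{Var}f(\xi_i)\le\sigma^2\,\mathbb Ef'(\xi_i)^2$ for locally Lipschitz $f$.

For Gaussian noise, $\sigma^2$ can be taken to be the largest variance. For log-concave noise, twelve times the largest variance suffices (Bobkov, 1999).

**Proposition 3.3.** *Suppose that Assumptions 2.2(a) and 3.2 hold, and that $\psi'(x)\ge L^{-1}(1+|x|)^{-L}$. There is $C=C(L,\sigma)$ such that, for every design and every unit vector $q\in V$,*
$$\mathbb E\langle q,\Delta\rangle^2\le C,\qquad \mathbb E\big(\langle q,\Delta\rangle-\langle\bar q,\psi(\xi)\rangle\big)^2\le C\sqrt h .$$

For the pseudo-Huber loss $\rho(x)=\sqrt{1+x^2}$ with symmetric log-concave noise, the conjecture therefore holds as stated. The first bound also gives $\operatorname{Cov}(\hat\theta)\preceq C(X^\top X)^{-1}$, however large the leverages are.

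## 4 Related Work

**Growing dimension.** Besides the results in the table, Portnoy (1985) obtains normality when $(p\log n)^{3/2}/n\to0$, under conditions modelled on random designs. El Karoui et al. (2013) and Donoho and Montanari (2016) study random designs with $p$ proportional to $n$, where the classical variance formula fails.

The closest work in method is Lei, Bickel and El Karoui (2018). They apply a second-order Poincaré inequality to the coordinates of $\hat\theta$ for fixed designs in the proportional regime. They assume a strongly convex loss, noise that is a smooth image of a Gaussian, and further conditions on the design. To our knowledge, no earlier result treats bounded scores on general designs with logarithmically small leverage.

**Efficiency.** Least absolute deviations (LAD) has asymptotic Gaussian efficiency $2/\pi$ in fixed dimension (Bassett and Koenker, 1978). Stefanski (1991) shows that high-breakdown estimators can be arbitrarily inefficient on unfavorable designs. Finite-sample analyses of Huber's estimator typically assume that vectors in $V$ are well spread, as in d'Orsi, Novikov and Steurer (2021), who allow much heavier contamination than Section 5.2 does.

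**Techniques.** Lemma B.1 is the usual firm nonexpansiveness of the score vector, which also underlies Bellec (2023). Lemma B.2 follows Gromov and Milman (1983). In the proof of Proposition 5.2 we pay a factor of two to restrict to the event that the noise pushes an error further from zero. This is the sign argument of Guille-Escuret and Ndiaye (2024).

## 5 Applications

### 5.1 Confidence intervals

Let $r=Y-X\hat\theta$, $\hat a=\frac1n\sum_i\psi'(r_i)$ and $\hat b^2=\frac1n\sum_i\psi(r_i)^2$.

**Proposition 5.1.** *Fix a score and an iid noise law with $\mathbb E\psi(\xi_1)^2>0$, and let $h\to0$. Suppose either that Assumption 2.2 holds and $h\log p\le c_0/2$, or that the hypotheses of Proposition 3.3 hold. Then, for every sequence of nonzero vectors $\ell$,*
$$\frac{\hat a}{\hat b}\cdot\frac{\ell^\top(\hat\theta-\theta_\star)}{\sqrt{\ell^\top(X^\top X)^{-1}\ell}}\ \xrightarrow{\ d\ }\ \mathcal N(0,1).$$

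The usual Wald intervals are thus valid without correction on balanced designs with up to $c\,n/\log n$ parameters.

### 5.2 Efficiency on arbitrary designs

By Proposition 3.1, one contrast of Huber's estimator can be arbitrarily less accurate than its least squares counterpart. The total prediction error remains under control. Write $\mathcal R=\mathbb E\|\Delta\|^2$, and let $\mathcal R_{\rm LS}=\sum_ih_i\operatorname{Var}\xi_i$ be the risk of least squares.

**Proposition 5.2.** *Let $\psi(x)=\max(-\tau,\min(x,\tau))$, with ties between minimizers broken by least squares. Under Assumption 3.2, every design satisfies*
$$\mathcal R\le C_{\tau/\sigma}\,\sigma^2p .$$
*If $\tau\ge\sigma$, then $\mathcal R\le\mathcal R_{\rm LS}+Ce^{-c\tau/\sigma}\sigma^2p$, with absolute constants $c,C>0$.*

For iid Gaussian noise, $\mathcal R_{\rm LS}=\sigma^2p$. Any target efficiency below one is therefore met by a single value of $\tau/\sigma$, simultaneously for all $n$, $p$ and $X$. Continuity of the score matters here.

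**Proposition 5.3.** *Let $\rho(x)=|x|$ and let the noise be standard Gaussian. For every $p$, there is a design on which any choice of minimizer has $\mathcal R\ge c\,p\log p$, with an absolute constant $c>0$.*

**Conclusion.** Symmetry reduces the dimension dependence in the leverage condition for robust regression to a logarithm. This logarithm is necessary for saturating scores. It can be removed for losses with polynomially decaying curvature under light-tailed noise.

## A Additional Discussions

**Limitations.** The constants on the two sides of the threshold $h\asymp1/\log p$ do not match. The scale of the loss is fixed rather than estimated. Propositions 3.3 and 5.2 require a Poincaré inequality, which excludes heavy tails. Our normality results do not cover LAD, and we do not claim that the factor $\log p$ in Proposition 5.3 is the largest possible.

## B Proofs

We use three standard facts.

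**(F1)** (Tropp, 2012.) Let $W$ be a sum of independent positive semidefinite $p\times p$ matrices of norm at most $h$, with $\mathbb EW\succeq\mu I$. Then $\mathbb P(\lambda_{\min}(W)\le\mu/2)\le pe^{-\mu/(8h)}$.

**(F2)** (Boucheron et al., 2013, Chapters 3 and 5.) Let $f$ be a Lipschitz function of a standard Gaussian vector, or any function of a uniform sign vector $s$. In the second case, put $(\nabla f)_j=f(s^j)-f(s)$, where $s^j$ is $s$ with its $j$-th sign flipped. Then $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$. If $\|\nabla f\|\le b$ almost surely, then $\mathbb P(|f-\mathbb Ef|>t)\le2e^{-t^2/(2b^2)}$.

**(F3)** (Tensorization.) Under Assumption 3.2, $\operatorname{Var}f(\xi)\le\sigma^2\mathbb E\|\nabla f(\xi)\|^2$ for square-integrable, locally Lipschitz $f$.

We denote the coordinate vectors by $e_i$. For $v\in V$ we have $v_i=\langle He_i,v\rangle$, and $\|He_i\|^2=h_i$.

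### B.1 Proof of Proposition 2.3

Constants depend only on $L$. We may assume that $h$ is below a small constant, since otherwise $\varepsilon_0\ge1$ for $C$ large. In both cases $A\succeq I/L$, so $\|\bar q\|\le L$.

**Step 1: conditioning.** We define a random set $I\subset[n]$, a $\sigma$-field $\mathcal F$ that determines $I$, and a vector $\zeta$.

In case (a), put $\zeta=\xi$ and $I=\{i:\psi'(\xi_i)\ge1/(2L)\}$. Let $\mathcal F$ be generated by the $|\xi_i|$. It determines $I$ because $\psi'$ is even. Given $\mathcal F$, we have $\zeta_i=s_i|\xi_i|$ with independent uniform signs.

In case (b), write the law of $\xi_i$ as a mixture that gives weight $1/(2L)$ to $\mathrm{Unif}[-\frac12,\frac12]$. The other component is symmetric, with density at least $1/(2L)$ on $[-2,2]$. Let $I$ index the observations drawn from the uniform component, and let $\mathcal F=\sigma(I)$. Let $\zeta_i$ be $\xi_i$ clipped to $[-2,2]$. Given $\mathcal F$, the quantile transform gives $\zeta_i=T_i(g_i)$, where the $g_i$ are independent standard Gaussians and each $T_i$ is odd and $2L$-Lipschitz. We set $\psi'(\pm1)=1$.

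In both cases, indices belong to $I$ independently, each with probability at least $1/(2L)$. With $\delta=1/(4L^2)$,
$$\psi'(\zeta_i-x)\ge\frac1{4L}\qquad\text{for }i\in I,\ |x|\le\delta .$$
Let $\mathcal G\in\mathcal F$ be the event that $\sum_{i\in I}z_i^2\ge\|z\|^2/(4L)$ for all $z\in V$. By (F1), $\mathbb P(\mathcal G^c)\le pe^{-1/(16Lh)}$.

**Step 2: a strongly convex surrogate.** Let $\kappa$ be the odd function with $\kappa'(x)=\min\{1,(2|x|/\delta-1)_+\}$. Define
$$w(\zeta,v)=\psi(\zeta-v)-\kappa(v),\qquad D_i=\psi'(\zeta_i-v_i)+\kappa'(v_i).$$
For every $v$, all the $D_i$ are nonnegative, and $D_i\ge1/(4L)$ on $I$. So on $\mathcal G$, for all values of the signs or Gaussians,
$$\langle z,\,w(\zeta,v)-w(\zeta,v+z)\rangle\ge\lambda\|z\|^2\quad(v,z\in V),\qquad\lambda=\frac1{16L^2}.\tag{3}$$
Thus $-Hw(\zeta,\cdot)$ is the gradient of a strongly convex function on $V$. From now on $v$ denotes its unique zero, which is an odd function of the signs or Gaussians.

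At this $v$, let $D=\operatorname{diag}(D_i)$ and let $M$ be the restriction of $HD$ to $V$. It is self-adjoint, with $M\succeq\lambda I$. For $q\in V$, put $\tilde q=M^{-1}q$. We claim that on $\mathcal G$,
$$\|\nabla\langle q,v\rangle\|\le C\|q\|\qquad\text{for all }q\in V.\tag{4}$$

**Step 3: proof of (4) in case (a).** Fix the signs, and let $v+z^j$ be the solution after the $j$-th sign is flipped. Subtracting the two equations gives
$$H\big[w(\zeta,v)-w(\zeta,v+z^j)\big]=f_jHe_j,\tag{5}$$
where
$$f_j=\psi(-\zeta_j-v_j-z^j_j)-\psi(\zeta_j-v_j-z^j_j),\qquad|f_j|\le2L .$$
Take the inner product of (5) with $z^j$. By (3), $\lambda\|z^j\|^2\le2L\sqrt h\,\|z^j\|$, so $\|z^j\|\le C\sqrt h$.

Since $\psi'$ and $\kappa'$ are Lipschitz, the $i$-th coordinate of the bracket in (5) is $D_iz^j_i+N_{ij}$, with $|N_{ij}|\le C(z^j_i)^2$. The inner product of (5) with $\tilde q$ then yields
$$\langle q,z^j\rangle=f_j\tilde q_j-(N^\top\tilde q)_j .\tag{6}$$

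Put $\Gamma=\max_i\sum_j(z^j_i)^2$. The absolute column sums of $N$ are at most $Ch$, and its absolute row sums are at most $C\Gamma$. Schur's test gives $\|N\|_{\rm op}\le C\sqrt{h\Gamma}$. By (6),
$$\Big(\sum_j\langle q,z^j\rangle^2\Big)^{1/2}\le C\big(1+\sqrt{h\Gamma}\big)\|q\| .$$
Choose $q=He_i$ and maximize over $i$ to obtain
$$\sqrt\Gamma\le C\sqrt h+Ch\sqrt\Gamma .$$
Since $h$ is small, $\Gamma\le Ch$. This proves (4), and also $\|N\|_{\rm op}\le Ch$.

**Step 4: proof of (4) in case (b).** Let $v,v'$ be the solutions for $\zeta,\zeta'$. By (3),
$$\lambda\|v-v'\|^2\le\langle v-v',\,w(\zeta,v')-w(\zeta',v')\rangle\le\|v-v'\|\,\|\zeta-\zeta'\| .$$
So $v$ is $C$-Lipschitz in $g$, which proves (4).

The chain rule for the piecewise linear function $\psi$ holds almost everywhere, because the gradient of a Lipschitz function vanishes almost everywhere on a level set. Differentiating $Hw(\zeta,v)=0$ gives
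$$\partial_{g_j}\langle q,v\rangle=T_j'(g_j)\,\psi'(\zeta_j-v_j)\,\tilde q_j .\tag{7}$$

**Step 5: the surrogate equals the estimator.** By oddness, $\mathbb E[v\mid\mathcal F]=0$ on $\mathcal G$. By (4) and (F2), for nonzero $q\in V$,
$$\mathbb P(|\langle q,v\rangle|>t,\ \mathcal G)\le2e^{-ct^2/\|q\|^2},\qquad\mathbb E[v_i^2;\mathcal G]\le Ch .\tag{8}$$
Apply the first bound to each nonzero $He_i$, and use $e^{-c'/h_i}\le(2h_i/c')\,e^{-c'/(2h)}$. Since $\sum_ih_i=p$,
$$\mathbb P(\|v\|_\infty\ge\delta/2,\ \mathcal G)\le Cpe^{-c/h}.$$

Suppose that $\|v\|_\infty<\delta/2$. Near $v$, the function $\kappa$ vanishes and the clipping has no effect. The original convex objective then has the same gradient as the surrogate near $v$. So $v$ is its unique minimizer, and $\Delta=v$. This proves uniqueness and (1).

**Step 6: linearization.** Let $\|q\|=1$ and $F=\langle q,v\rangle-\langle\bar q,\psi(\zeta)\rangle$. The function $F$ is odd. Note that $\psi(\zeta)=\psi(\xi)$ and $\psi'(\zeta)=\psi'(\xi)$.

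We first check that
$$\mathbb E\big[(\psi'(\zeta_i-v_i)-\psi'(\zeta_i))^2+\kappa'(v_i)^2;\,\mathcal G\big]\le Ch^\nu .\tag{9}$$
The second term is at most $Cv_i^2$, and so is the first in case (a). In case (b), the first has expectation at most
$$\mathbb P\big(\big||\xi_i|-1\big|\le t\big)+\mathbb P(|v_i|>t,\ \mathcal G)\le4Lt+Ch/t^2$$
for $t<1$, and we take $t=h^{1/3}$. With (8), this proves (9).

Let $D^0=\operatorname{diag}(\psi'(\xi_i))$. By independence,
$$\mathbb E\|H(A-D^0)\bar q\|^2=\sum_ih_i\bar q_i^2\operatorname{Var}\psi'(\xi_i)\le Ch .$$
We have $\tilde q-\bar q=M^{-1}H(A-D)\bar q$, and $\bar q$ is deterministic. Together with (9), this gives
$$\mathbb E[\|\tilde q-\bar q\|^2;\mathcal G]\le Ch^\nu .\tag{10}$$

In case (a), (6) shows that
$$(\nabla F)_j=f_j(\tilde q_j-\bar q_j)+(f_j+2\psi(\zeta_j))\bar q_j-(N^\top\tilde q)_j .$$
Here $|f_j+2\psi(\zeta_j)|\le2|v_j|+C\sqrt h$ and $\|N^\top\tilde q\|\le Ch$. In case (b), (7) shows that
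$$|(\nabla F)_j|\le2L\big(|\tilde q_j-\bar q_j|+|\psi'(\zeta_j-v_j)-\psi'(\zeta_j)|\,|\bar q_j|\big).$$
In both cases, (8)–(10) give $\mathbb E[\|\nabla F\|^2;\mathcal G]\le Ch^\nu$. Applying (F2) given $\mathcal F$, we obtain $\mathbb E[F^2;\mathcal G]\le Ch^\nu$. Markov's inequality and Step 5 prove (2). ∎

### B.2 From signs to tails

**Lemma B.1.** *Let $\psi$ be nondecreasing and $1$-Lipschitz. Let $r,r'$ be the residuals for noise vectors $\xi,\xi'$, and put $u=\psi(r)$ and $u'=\psi(r')$. Then*
$$\sum_i(u_i-u_i')(r_i-r_i')=\langle u-u',\xi-\xi'\rangle\le\|\xi-\xi'\|^2,$$
*and every term of the sum is nonnegative.*

*Proof.* The equality holds because $u,u'\perp V$, while $\xi-r$ and $\xi'-r'$ lie in $V$. Each term is at least $(u_i-u_i')^2$. So the sum $S$ satisfies $S\le\sqrt S\,\|\xi-\xi'\|$. ∎

**Lemma B.2.** *Under Assumption 3.2, if $\mathbb P(\xi\in E)\ge\frac12$, then for all $t\ge0$,*
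$$\mathbb P(\operatorname{dist}(\xi,E)>t)\le2^{1-t/(2\sigma)}\,\mathbb P(\xi\notin E).$$

*Proof.* Put $d=\operatorname{dist}(\xi,E)$ and $f=\min\{(d-t)_+,2\sigma\}$. Since $f$ vanishes with probability at least $\frac12$, we have $\mathbb Ef^2\le2\operatorname{Var}f$. By (F3),
$$4\sigma^2\,\mathbb P(d>t+2\sigma)\le2\sigma^2\,\mathbb P(d>t).$$
Iterate from $t=0$. ∎

### B.3 Proof of Proposition 3.3

The objective is coercive and strictly convex. So $\Delta$ is unique and odd in $\xi$, and it is $C^1$ by the implicit function theorem.

The set $E=\{r_i\le0\}$ has probability at least $\frac12$. If $r_i\ge1$, Lemma B.1 gives $\psi(1)r_i\le\operatorname{dist}(\xi,E)^2$. Lemma B.2 and symmetry then give $\mathbb P(|r_i|>t)\le Ce^{-c\sqrt t}$. With $D_i=\psi'(r_i)$, it follows that
$$\mathbb ED_i^{-2}\le C .\tag{11}$$

Define $D$, $M$, $\tilde q$ and $D^0$ as in B.1. Differentiating $H\psi(\xi-\Delta)=0$ gives $\nabla\langle q,\Delta\rangle=D\tilde q$.

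For $b\in\mathbb R^n$ and $y=M^{-1}Hb$, Cauchy–Schwarz gives
$$\langle y,Dy\rangle=\langle y,b\rangle\le\langle y,Dy\rangle^{1/2}\langle b,D^{-1}b\rangle^{1/2}.$$
Since $D\preceq I$, we deduce
$$\|DM^{-1}Hb\|^2\le\sum_i b_i^2/D_i .\tag{12}$$
Taking $b=q$ and using (11) and (F3) proves the first bound.

For the second bound, the odd function $F=\langle q,\Delta\rangle-\langle\bar q,\psi(\xi)\rangle$ has gradient
$$\nabla F=DM^{-1}H(b+b')-b',\qquad b=H(A-D^0)\bar q,\quad b'=(D^0-D)\bar q .$$
By (11), (12) and Cauchy–Schwarz,
$$\mathbb E\|\nabla F\|^2\le C\sum_i\Big((\mathbb Eb_i^4)^{1/2}+(\mathbb Eb_i'^{\,4})^{1/2}\Big).$$

Each $b_i$ is a sum of independent, centered, bounded terms. Hence $(\mathbb Eb_i^4)^{1/2}\le C\sum_jH_{ij}^2\bar q_j^2$, and these bounds sum to at most $Ch$.

Since $\psi'$ is bounded and Lipschitz, $\mathbb Eb_i'^{\,4}\le C\bar q_i^4\,\mathbb E\Delta_i^2$. By the first bound, this is at most $C\bar q_i^4h$. So $\mathbb E\|\nabla F\|^2\le C\sqrt h$, and (F3) concludes. ∎

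### B.4 Proof of Proposition 5.1

Put $a=\mathbb E\psi'(\xi_1)$ and $b^2=\mathbb E\psi(\xi_1)^2$. Proposition 2.3 or 3.3 gives $a\langle q,\Delta\rangle=\langle q,\psi(\xi)\rangle+o_{\mathbb P}(1)$. Since $|q_i|\le\sqrt h$ and $\psi$ is bounded, Lindeberg's theorem gives the limit $\mathcal N(0,b^2)$.

The same propositions give $\max_i\mathbb P(|\Delta_i|>t)\to0$ for each $t>0$. The functions $\psi^2$ and $\psi'$ are bounded and almost surely continuous at $\xi_1$. Replacing $r$ by $\xi$ therefore changes $\hat a$ and $\hat b^2$ by $o(1)$ in $L^1$. Since $n\ge p/h\to\infty$, the law of large numbers and Slutsky's lemma conclude. ∎

### B.5 Proof of Proposition 5.2

We prove the bounds for every odd, strictly increasing, $1$-Lipschitz score that equals $x$ on $[-\tau,\tau]$. This covers $(1-\epsilon)\psi(x)+\epsilon x$. As $\epsilon\downarrow0$, the corresponding estimators converge to the one in the statement, so Fatou's lemma gives the result.

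**Decomposition.** Let $Z_i$ be the value of $\Delta_i$ when $\xi_i$ is replaced by zero, and put $S_i=\Delta_i-Z_i$. The variable $Z_i$ is an odd function of the other noise variables.

Apply the equality in Lemma B.1 to these two noise vectors. It gives
$$0\le(u_i-u_i')(\xi_i-S_i)\le(u_i-u_i')\,\xi_i .$$
Since $\psi$ is strictly increasing, $S_i$ lies between $0$ and $\xi_i$.

**Tails of $Z_i$.** The set $E=\{Z_i\le\tau/4\}\subset\mathbb R^{n-1}$ has probability at least $\frac12$. By Lemma B.1, a point with $Z_i>t\ge\tau/2$ is at distance more than $\sqrt{\tau t/8}$ from $E$. Lemma B.2 and symmetry give
$$\mathbb P(|Z_i|>t)\le2^{1-\sqrt{\tau t/8}/(2\sigma)}\,\mathbb P(|Z_i|>\tau/4).$$
Integrating in $t$ and using Markov's inequality,
$$\mathbb E[Z_i^2;|Z_i|>\tau/2]\le\eta\,\mathbb E\min(Z_i^2,\tau^2/4).\tag{13}$$
Here $\eta<\infty$ depends only on $\tau/\sigma$, and $\eta\le Ce^{-c\tau/\sigma}$ when $\tau\ge\sigma$. In particular $\mathcal R<\infty$.

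**First bound.** For any odd function $\chi$ with $|\chi(x)|\le|x|$,
$$\sum_i\mathbb ES_i\chi(\xi_i)=\mathbb E\langle\Delta,H\chi(\xi)\rangle\le\Big(\mathcal R\sum_ih_i\,\mathbb E\chi(\xi_i)^2\Big)^{1/2}.\tag{14}$$
Since $S_i^2\le S_i\xi_i$, the choice $\chi(x)=x$ gives $\sum_i\mathbb ES_i^2\le\sigma\sqrt{p\mathcal R}$.

Let $Q_i=\Delta_i(\psi(\xi_i)-\psi(r_i))\ge0$. Since $\psi(r)\perp V$, the choice $\chi=\psi$ gives
$$\sum_i\mathbb EQ_i\le\sqrt{\mathcal R\,\mathcal R_{\rm LS}}\le\sigma\sqrt{p\mathcal R}.\tag{15}$$

If $|\xi_i|\le\tau/2$ and $\xi_iZ_i\ge0$, then $|\Delta_i|\ge|Z_i|$, so $Q_i\ge\min(Z_i^2,\tau^2/4)$. Given $Z_i$, this event has probability at least $\frac12\mathbb P(|\xi_i|\le\tau/2)$. The Poincaré inequality, applied to $\xi_i$ clipped at $\pm\tau/2$, gives
$$\mathbb P(|\xi_i|\le\tau/2)\ge\beta:=\frac{\tau^2}{\tau^2+4\sigma^2}.$$
By (13) and (15),
$$\sum_i\mathbb EZ_i^2\le\frac{2(1+\eta)}{\beta}\,\sigma\sqrt{p\mathcal R}.$$
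Since $\Delta_i^2\le2Z_i^2+2S_i^2$, the first bound follows. For $\tau\ge\sigma$, both $\mathcal R$ and $\sum_i\mathbb EZ_i^2$ are at most $C\sigma^2p$ with $C$ absolute.

**Second bound.** Let $B_i=\{|\xi_i|>\tau/2\}\cup\{|Z_i|>\tau/2\}$. Outside $B_i$ we have $|r_i|\le|\xi_i|+|Z_i|\le\tau$, so $Q_i=\Delta_i^2$. By (15),
$$\mathcal R\le\frac{\mathcal R+\mathcal R_{\rm LS}}2+2\sum_i\mathbb E[Z_i^2+S_i^2;B_i].$$
By independence and (13),
$$\mathbb E[Z_i^2;B_i]\le\big(\mathbb P(|\xi_i|>\tau/2)+\eta\big)\,\mathbb EZ_i^2,$$
$$\mathbb E[S_i^2;|Z_i|>\tau/2]\le\sigma^2\,\mathbb P(|Z_i|>\tau/2)\le4\eta\,\mathbb EZ_i^2 .$$
The remaining sum $\sum_i\mathbb E[S_i^2;|\xi_i|>\tau/2]$ is bounded by (14) with $\chi(x)=x\mathbf 1\{|x|>\tau/2\}$.

Lemma B.2 gives $\mathbb P(|\xi_i|>t)\le2^{1-t/(2\sigma)}$. So all three contributions sum to at most $Ce^{-c\tau/\sigma}\sigma^2p$, and rearranging concludes. ∎

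## C Counter-examples

By equivariance, we take $\theta_\star=0$.

### C.1 Proof of Proposition 3.1

Observe each $\theta_j$ directly $k$ times, with noises $\xi_{j1},\dots,\xi_{jk}$. Add one observation of $\epsilon\sum_j\theta_j$, with noise $\xi_0$, where $0<\epsilon\le p^{-1/2}$. Then $X^\top X\succeq kI$ and all rows have norm at most one, so $h\le1/k$.

The function $G_j(t)=\sum_l\psi(\xi_{jl}-t)$ is continuous and nonincreasing. Its zero set is an interval $[L_j,U_j]\subset[\min_l\xi_{jl},\max_l\xi_{jl}]$, so $\mathbb EU_j^2\le k$. By symmetry, $-L_j$ has the law of $U_j$. Put
$$w_k=\mathbb EU_j=\tfrac12\mathbb E(U_j-L_j),\qquad\beta=\mathbb P(\xi_0>\tau+1).$$
With probability $\beta^k$, the first half of a group exceeds $\tau+1$ and the second half is below $-\tau-1$. In that case $[L_j,U_j]\supset[-1,1]$. Hence $w_k\ge\beta^k$.

Take $C_\tau=3\log(1/\beta)$. Then $pw_k\to\infty$ and $k/(pw_k^2)\le k\beta^k\to0$. By Chebyshev's inequality,
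$$\frac{\sum_jU_j}{pw_k}\to1,\qquad\frac{\sum_jL_j}{pw_k}\to-1\qquad\text{in probability}.\tag{16}$$

Every minimizer satisfies
$$G_j(\hat\theta_j)=-\epsilon\,\psi\Big(\xi_0-\epsilon\sum_i\hat\theta_i\Big).$$
The right side is smaller than $k\psi(\tau)$ in absolute value, so $|\hat\theta_j|\le\max_l|\xi_{jl}|+\tau$.

Fix $k$, $p$ and the noise, and let $\epsilon\downarrow0$. If $\xi_0>0$, the right side is eventually negative and tends to zero, so $\hat\theta_j\to U_j$. If $\xi_0<0$, then $\hat\theta_j\to L_j$. Both limits are uniform over minimizers.

We may therefore choose a deterministic $\epsilon$ such that, with probability at least $1-1/k$, the sum $\sum_j\hat\theta_j$ is within $1$ of its limit for every minimizer. By (16), $\sum_j\hat\theta_j/(pw_k)-\operatorname{sign}(\xi_0)\to0$ in probability. ∎

### C.2 Proof of Proposition 5.3

**The design.** Let $m$ be large, $K=20^m$ and $\delta=m^{-3}$. Define $B:\mathbb R^{m+1}\to\mathbb R^{2m}$ by
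$$(Bz)_i=\frac{z_i}4,\qquad(Bz)_{m+i}=\frac{z_i-z_0}{4m}\qquad(1\le i\le m).$$
Then $\|Bz\|_1\le\|z\|_1/2$.

For each $s\in\{\pm1\}^{2m}$ with $s_1=1$, let $a_s\in\mathbb R^{2m}$ have sign vector $s$. Its $l$-th entry has magnitude $1$ if $l\le m$ and $s_{m+l}=1$, and magnitude $\delta$ otherwise. Put $\lambda_s=\|a_s\|_1-\delta/2$.

The parameters are $\theta_{ij}$, for $0\le i\le m$ and $1\le j\le K$, and one $t_s$ for each $s$. Write $z_i=\sum_j\theta_{ij}$. There are three groups of observations:

1. each $\theta_{ij}$;
2. each coordinate of $Bz-\sum_st_sa_s$;
3. each $\lambda_st_s$.

This design has full rank $p_m=(m+1)K+2^{2m-1}\le3mK$.

**Reduction.** Let $\xi_{ij}$ be the noises in the first group. Put $g_i=K^{-1/2}\sum_j\xi_{ij}$ and $y=\sqrt K\,Bg$.

Let $W$ be the sum of the absolute noises in the other two groups. It is independent of $g$ and has at most $4^m$ terms, so $W\le2\cdot4^m$ with probability at least $\frac12$.

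Setting those noises to zero changes the LAD objective by at most $W$. Since $\|Bz\|_1\le\|z\|_1/2$, the resulting objective is minimized over $\theta$ at $\theta_{ij}=\xi_{ij}$, where it equals
$$J(t)=\Big\|y-\sum_st_sa_s\Big\|_1+\sum_s\lambda_s|t_s| .$$
Every LAD solution therefore satisfies $J(\hat t)\le\min J+2W$.

**A large fitted value.** Consider the event that

* $1\le g_0\le2$ and $g_1>0$;
* at least $m/50$ of the $g_i$ exceed $2$;
* $\min(|g_i|,|g_i-g_0|)\ge m^{-2}$ for all $i\ge1$.

The last two conditions hold with probability tending to one, since $\mathbb P(g_1>2)>1/50$. So the event has probability at least $1/20$ for large $m$.

On this event, put $s^*=\operatorname{sign}(y)$. Then $\lambda_{s^*}\ge m/50$, and $|y_l|\ge\frac{\sqrt K}4|a_{s^*,l}|$ for all $l$. Taking $t_{s^*}=\sqrt K/4$ and all other $t_s=0$ shows that
$$\min J\le\|y\|_1-\frac\delta2\cdot\frac{\sqrt K}4 .$$

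Any other pattern $s$ agrees with $s^*$ in its first coordinate and disagrees somewhere else. So $|\langle s^*,a_s\rangle|\le\|a_s\|_1-2\delta\le\lambda_s$. Using $\|x\|_1\ge\langle s^*,x\rangle$, we obtain for all $t$
$$J(t)\ge\|y\|_1-\frac\delta2|t_{s^*}| .$$
If also $W\le2\cdot4^m$, then for large $m$
$$|\hat t_{s^*}|\ge\frac{\sqrt K}4-\frac{4W}\delta\ge\frac{\sqrt K}8 .$$

With probability at least $1/40$, one coordinate of $\Delta$ thus has magnitude at least $m\sqrt K/400$. Hence $\mathcal R\ge cm^2K\ge c'p_m\log p_m$.

For general large $p$, take the largest $p_m\le p$ and add $p-p_m$ parameters, each observed once. The bound persists because $p_{m+1}/p_m$ is bounded. For bounded $p$, the design $X=I$ suffices. ∎
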